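# Bayesian Variable Selection with Grouped Covariates in Sublinear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the $p$ covariates of a sparse normal linear regression fall into known correlated groups, and that the $g$-prior posterior is explored by adding, removing and swapping covariates. Existing convergence guarantees require order $p$ posterior evaluations, or a screening of all $p$ covariates. We ask whether the group structure alone can bring the total cost below $p$, and show that it can when the effects within a group share a sign. For proposals that ignore the response, we bound the mixing time above and below by *tagging numbers*, which measure how long it takes to propose a proxy for a missing covariate. For $\kappa$ equicorrelated groups of size $m$, with $s$ active covariates and models of size $O(s)$, a simple proposal mixes from every starting point in $O\{(\kappa+sm)\log p\}$ single-evaluation steps. For nested groups, the mixing time can be polylogarithmic in $p$. Every algorithm must read order $\kappa+sm$ columns of the equicorrelated design, and two cancelling effects raise this number to order $p$.

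## 1 Introduction

Consider a normal linear regression with $n$ observations and $p\ge n$ covariates, of which $s$ are active. The posterior distribution on models is usually explored by a Metropolis–Hastings chain that changes one or two covariates at a time. A natural measure of its cost is the number of posterior probabilities evaluated before convergence.

Yang et al. (2016) proved that the random walk sampler mixes in a number of steps nearly linear in $p$, and Chang and Zhou (2024) give sharper bounds in a general framework. The informed sampler of Zhou et al. (2022) needs a number of iterations free of $p$, but an iteration evaluates order $p$ models. Jankowiak (2022) makes the cost of one iteration sublinear. Kumar et al. (2026) dispense with conditions on the signal strength, and their algorithm processes the whole design matrix. None of these results gives a total cost of $o(p)$.

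Correlated covariates offer further information. Kwon et al. (2011) and Zucknick and Richardson (2014) build proposals from the correlations and report empirical gains. Agarwal et al. (2016) assume known groups. Their sampler, GiVSA, draws a group with probability $q_k$ and then a member of that group. Their gain in mixing time comes from informative probabilities $q_k$, which the screening procedure GSIS supplies by regressing the response on every group. This step again reads all $p$ columns. It is natural to ask how much the groups are worth *without* screening. Can a chain whose proposals never look at the response converge before it has seen most of the covariates?

In this article we show that it can, and we identify the quantity that replaces $p$. An inactive covariate correlated with a missing active one is accepted as a proxy, and its presence tells the chain where to look next. It therefore suffices to let the group probabilities depend on the current model.

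Coarse-to-fine search is an old idea outside posterior sampling. It appears in hierarchical testing (Meinshausen, 2008), in tree-based pursuit (Jost et al., 2006; Ayremlou et al., 2014), and in sparse recovery from designed measurements (Porat and Strauss, 2010). Jain et al. (2011) obtain sublinear recovery after hashing all the columns. Kelner et al. (2019) showed that positive dependence can replace eigenvalue conditions in greedy neighbourhood selection, and we use positive dependence in a similar spirit. To our knowledge, ours is the first guarantee for a variable selection sampler whose total cost is sublinear in $p$.

Section 2 describes the posterior and the samplers. Section 3 gives upper and lower bounds on the mixing time for a general proposal. Section 4 constructs proposals for equicorrelated, nested and autoregressive groups, and proves lower bounds for arbitrary algorithms. Section 5 discusses limitations. The theorems are proved in the Appendix (Section 6) and the lemmas in the Supplement (Section 7).

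### 1.1 Notations

1. A model is a subset $\gamma$ of $\{1,\dots,p\}$. We write $\gamma+l$ and $\gamma-i$ for $\gamma\cup\{l\}$ and $\gamma\setminus\{i\}$.
2. $X_\gamma$ consists of the columns of $X$ indexed by $\gamma$, and $P_\gamma$ projects onto their span. The $l$-th coordinate vector is $e_l$.
3. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semi-definite.
4. $C$ denotes an absolute constant that may change between occurrences, and $C_0$ is one fixed, sufficiently large absolute constant. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constant factors.
5. All statements are for $p\ge n$ and $n$ sufficiently large.

## 2 The Model, the Prior and the Samplers

Let $y=X\beta+\varepsilon$ with $\varepsilon\sim N_n(0,\sigma^2I)$. The true model $\gamma_0$ is the support of $\beta$, and $s=|\gamma_0|\ge1$. The covariates are partitioned into groups $G_1,\dots,G_\kappa$. The search is restricted to $\mathcal M=\{\gamma:|\gamma|\le K\}$, which includes the null model.

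**Prior setup.** We adopt the priors of Agarwal et al. (2016). These are the $g$-prior $N\{0,g_n\sigma^2(X_\gamma'X_\gamma)^{-1}\}$ of Zellner (1986) on the coefficients, the density $1/\sigma^2$ on the variance, and model probabilities proportional to $k_n^{-|\gamma|}\binom p{|\gamma|}^{-1}$. Under our assumptions each $X_\gamma$ has full column rank. With $\lambda=\log(k_n\sqrt{1+g_n})$, the posterior on $\mathcal M$ is

$$\pi(\gamma)\propto e^{-\lambda|\gamma|}\binom p{|\gamma|}^{-1}S(\gamma)^{-n/2},\qquad S(\gamma)=g_n^{-1}\|y\|^2+\|(I-P_\gamma)y\|^2. \tag{1}$$

**Samplers.** An *addition rule* $w$ assigns to each $\gamma$ with $|\gamma|<K$ a distribution $w_\gamma$ on the covariates outside $\gamma$. We require $w_\gamma(l)\ge p^{-2}$, which can always be arranged by mixing with the uniform distribution. The sampler chooses each of the following moves with probability $1/3$.

- (A) Add $l\sim w_\gamma$.
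- (R) Remove a uniformly chosen $i\in\gamma$.
- (S) Remove a uniformly chosen $i\in\gamma$, and then add $l\sim w_{\gamma-i}$.

An infeasible move leaves the model unchanged. Otherwise the proposal is accepted with the Metropolis–Hastings probability for $\pi$. A step evaluates one model and reads at most one new column. With Cholesky updates, the evaluation takes $O(nK)$ operations.

The rule is *response-blind* if it does not depend on $y$. GiVSA corresponds to $w_\gamma(l)=q_k/|G_k\setminus\gamma|$ for $l\in G_k\setminus\gamma$.

**Mixing time.** For $\upsilon\in(0,1)$, let $\tau_\upsilon$ be the first time at which the law of the chain is within total variation distance $\upsilon$ of $\pi$, for every initial model in $\mathcal M$.

## 3 Mixing Time of Response-blind Samplers

### 3.1 Setup and Assumptions

The dependence among the covariates is described by a positive definite correlation matrix $\Sigma$. Let
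$$\Sigma^\gamma=\Sigma-\Sigma_{\cdot\gamma}\Sigma_{\gamma\gamma}^{-1}\Sigma_{\gamma\cdot},\qquad \varrho_\gamma(j,l)=\Sigma^\gamma_{jl}\big/\sqrt{\Sigma^\gamma_{jj}\Sigma^\gamma_{ll}}\quad(j,l\notin\gamma)$$
be the partial covariances and partial correlations given $\gamma$. The *tags* of $j\notin\gamma$ at level $\theta$ form the set
$$B^\theta_\gamma(j)=\{l\notin\gamma:\varrho_\gamma(j,l)^2\ge\theta\}.$$
The term comes from genetics, where marginal correlations are used in this way (Carlson et al., 2004). The *tagging number* of a rule is
$$N(w,\theta,k)=\max_{|\gamma|<k}\ \max_{j\notin\gamma}\ \frac1{w_\gamma\{B^\theta_\gamma(j)\}}.$$
It is the largest expected number of draws needed to find a tag of a given covariate. Each covariate tags itself, so $N\le p^2$ for every rule and $N\le p$ for the uniform rule.

A positive definite matrix is *attractive* if its inverse has no positive off-diagonal entry. Let $\theta\in(0,1]$ and $\nu\in(0,1/2]$, both of which may depend on $n$. We make the following assumptions.

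**(A1)** $\Sigma$ is block diagonal with respect to the groups. Each block is attractive, or has smallest eigenvalue at least $\nu$.

**(A2)** For some $\delta\le\theta/10$ and every $v$ with at most $2K$ non-zero entries, $\big|n^{-1}\|Xv\|^2-v'\Sigma v\big|\le\delta\,v'\Sigma v$.

**(A3)** If a group contains two or more active covariates, then its block is attractive and their coefficients have the same sign.

**(A4)** With $\omega_j=1/(\Sigma^{-1})_{jj}$, we have $n\beta_j^2\omega_j\ge C_0\sigma^2\lambda/\theta$ for $j\in\gamma_0$. Also, $1+\beta'\Sigma\beta/\sigma^2\le\min\{g_n,p\}$.

**(A5)** $\lambda\ge C_0\log p/(\nu\theta^2)$, $\ K\ge C_0s/(\nu\theta)$ and $K\lambda\le n$.

Assumption (A1) places no eigenvalue condition on attractive blocks. These include the equicorrelated and AR(1) blocks with positive parameters. The scale matrices and coefficients in all simulation schemes of Agarwal et al. (2016) satisfy (A1) and (A3).

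For fixed $\nu$ and $\theta$, one may take $K\asymp s$, with $k_n$ and $g_n$ polynomial in $p$. The requirements on the sample size and the signal then have the usual orders, $n\gtrsim s\log p$ and $\beta_j^2\omega_j\gtrsim\sigma^2\log p/n$.

The design is treated as fixed, and (A2) permits weak correlations of either sign between groups. The next lemma shows that (A2) is automatic for Gaussian covariates.

**Lemma 1.** *Let the rows of $X$ be independent $N_p(0,\Sigma)$ vectors, and assume (A5). With probability at least $1-1/p$, (A2) holds with $\delta=12\sqrt{K\log p/n}$.*

### 3.2 Main Results on Mixing Time

**Theorem 1 (Upper bound).** *Assume (A1)–(A5). With probability at least $1-1/p$, we have $\pi(\gamma_0)\ge1-1/p$, and every addition rule satisfies*
$$\tau_\upsilon\le C\left\{\frac{N(w,\theta,K)}{\nu\theta}+K\right\}\log p\,\log(2/\upsilon).$$

The proof is in Section 6.1. A response-blind rule cannot avoid paying a tagging number.

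**Theorem 2 (Lower bound).** *Assume (A1), (A2) and (A5), with all blocks attractive, $\Sigma\succeq\nu I$ and $g_n\ge n$. Let $\theta'=\nu\theta/(72C_0)$, and suppose that $\delta^2\le\theta'$. For every response-blind rule $w$ there is a $\beta$ with at most $s$ non-zero entries, satisfying (A3) and (A4), such that with probability at least $1-1/p$,*
$$\tau_{1/4}\ge N(w,\theta',s).$$

The proof is in Section 6.2.

**Remark 1.** In the setting of Theorem 2, fix $\nu$ and $\theta$ and take $K\asymp s$. The worst-case mixing time of each response-blind rule then lies between $N(w,\theta',s)$ and a constant multiple of $\{N(w,\theta,K)+K\}\log p$. The arguments of the two tagging numbers differ only by constant factors.

**Remark 2.** The canonical paths of Yang et al. (2016) and Agarwal et al. (2016) add only active covariates. A response-blind rule proposes some covariate with probability at most about $1/p$, so such paths cannot give a sublinear bound for all $\beta$. Our proof also counts the addition of inactive covariates as progress.

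## 4 Group Information without Screening

### 4.1 Nested and Autoregressive Groups

**Nested groups.** Consider $d\ge2$ successively finer partitions of the covariates, whose members we call *cells*. Level $1$ consists of the groups and level $d$ of the singletons. The whole index set is the cell of level $0$. Let $F^+$ be the parent of a cell $F$, and let each cell of level $\ell-1$ have at most $m_\ell$ children.

Each cell carries a number $\rho_F$, which is $0$ at level $0$, is $1$ at level $d$, and is less than $1$ in between. We assume that for some $\eta\in(0,1)$,
$$\rho_F-\rho_{F^+}\ge\eta(1-\rho_{F^+}).\tag{2}$$
Set $\Sigma_{jl}=\rho_F$, where $F$ is the deepest cell containing $j$ and $l$. For $d=2$ this gives equicorrelated groups of arbitrary sizes, with correlations anywhere in $[\eta,1)$.

Call a cell $F$ of positive level a *frontier cell* of $\gamma$ if it is disjoint from $\gamma$, and either it has level $1$ or $F^+$ meets $\gamma$. The *frontier rule* draws a frontier cell uniformly, and then a member of that cell uniformly. It uses only the partitions, and not the correlations. For $d=2$ it is GiVSA with the model-dependent probabilities
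$$q_k(\gamma)\propto\begin{cases}1&\text{if }G_k\cap\gamma=\emptyset,\\ |G_k\setminus\gamma|&\text{otherwise.}\end{cases}$$

**Autoregressive groups.** Let each group be an interval of at least $\xi\ge1$ indices, with $\Sigma_{jl}=e^{-|j-l|/\xi}$ within groups and $\Sigma_{jl}=0$ between groups. For $l\in G_k\setminus\gamma$, let $r_\gamma(l)$ be the smaller of $\xi$ and the distance from $l$ to $\gamma\cap G_k$. The *harmonic rule* takes $w_\gamma(l)\propto1/r_\gamma(l)$, as in the navigable networks of Kleinberg (2000).

**Theorem 3.** *Both matrices above satisfy (A1) with all blocks attractive. Assume (A2)–(A5) with $\nu=1/2$ and the value of $\theta$ stated below. The following hold with probability at least $1-1/p$.*

*(a) For nested groups, with $\theta=\eta^2$, the frontier rule satisfies*
$$\tau_\upsilon\le C\eta^{-2}\Big(\kappa+K\sum_{\ell=2}^dm_\ell\Big)\log p\,\log(2/\upsilon).$$

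*(b) For autoregressive groups, with $\theta=e^{-3}$, the harmonic rule satisfies*
$$\tau_\upsilon\le C\{p/\xi+K\log(2\xi)\}\log p\,\log(2/\upsilon).$$

The proof is in Section 6.3.

**Remark 3 (Implications of Theorem 3).** Take $K$ and $\lambda$ of the smallest orders allowed by (A5).

- For equicorrelated groups of size $m$ and fixed $\eta$, we get $\tau_{1/4}\lesssim(\kappa+sm)\log p$, although $p=\kappa m$. If $m\asymp\sqrt{p/s}$, this is $\sqrt{sp}\log p$.
- For fixed $d$ and $\eta$, with all $m_\ell=p^{1/d}$, we get $\tau_{1/4}\lesssim sp^{1/d}\log p$.
- Let every split be binary, so that $p=2^d$, and put $\rho_F=\ell/(2d)$ at level $\ell<d$. Then $\eta=1/(2d)$, and $\tau_{1/4}\lesssim s\log^6p$ once $n\gtrsim s\log^7p$ and (A4) holds. Here $\Sigma\succeq I/2$, so the gain does not come from nearly duplicated covariates.

**Remark 4 (Comparison with GiVSA).** Consider equicorrelated groups of common size $m\ge2K$ under (A2)–(A5). If the fixed probabilities $q_k$ ignore the response, some group has $q_k\le1/\kappa$. Each of its members is then proposed with probability at most $2/p$ per step. When one of them is active, $\tau_{1/4}\gtrsim p$.

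Now let $q_k\propto\|P_{G_k}y\|^2$ be the GSIS probabilities, with Gaussian rows, $m<n$ and $\kappa\ge2s$. For inactive groups, the ratios $\|P_{G_k}y\|^2/\|y\|^2$ are independent $\mathrm{Beta}\{m/2,(n-m)/2\}$ variables. By Chebyshev's inequality their sum exceeds $p/(4n)$ with probability tending to one. Then every $q_k\le4n/p$, and so $\tau_{1/4}\gtrsim pm/n$. For $p=n^{3/2}$, $m=n^{3/4}$ and bounded $K$, GiVSA needs order $n^{5/4}$ steps after screening. The frontier rule needs $O(n^{3/4}\log n)$ steps in all.

### 4.2 Lower Bounds for Arbitrary Algorithms

Suppose that the nested groups are *regular*: each cell of level $\ell-1$ has exactly $m_\ell\ge2$ children, and $\rho_F$ depends only on the level. Let the rows of $X$ be independent $N_p(0,\Sigma)$ vectors, and fix $\beta_*>0$. Consider any randomized algorithm that is given $y,\Sigma,\sigma,s$ and $\beta_*$. It reads at most $t$ columns of $X$, chosen adaptively, and returns a model.

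**Theorem 4.** *(a) Let $s\le\kappa$. Suppose that the algorithm returns $\gamma_0$ with probability at least $2/3$ whenever the $s$ active covariates lie in different groups and have coefficient $\beta_*$. Then*
$$t\ge\frac1{12}\Big(\kappa+s\sum_{\ell=2}^dm_\ell\Big).$$

*(b) Suppose that it returns $\gamma_0$ with probability at least $2/3$ whenever $\beta=\beta_*(e_j-e_l)$, with $j\ne l$ in the same cell of level $d-1$. Then $t\ge2p/9-1$.*

The proof is in Section 6.4.

**Remark 5.** Under the assumptions of Theorem 3, a draw from any distribution within distance $1/4$ of $\pi$ equals $\gamma_0$ with probability at least $3/4-o(1)$. Part (a) therefore applies to all samplers, including informed and adaptive ones, and to any screening that precedes them. For fixed $\eta$ and $K\asymp s$, the frontier rule is optimal up to a factor of order $\log p$. Part (b) shows that (A3) cannot simply be dropped.

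## 5 Discussion

Correlation among covariates is usually regarded as an obstacle to stochastic search. Our results show that known correlation can also make the search cheaper than one pass over the design matrix. The relevant measure of dimension is the number of proposals needed to find a proxy for a missing covariate, given those already in the model.

There are several limitations. The signal must be strong enough for the posterior to concentrate, and the constants are not optimized. For an unstructured $\Sigma$, finding and sampling a rule with small tagging number may itself be expensive, although the rules of Section 4 are explicit. The sign condition (A3) is sufficient and exact cancellation forces a linear cost, but we have not treated partial cancellation. Finally, we have taken the groups to be known.

## 6 Appendix

This section proves the theorems, using lemmas whose proofs are in Section 7. The posterior is unchanged when $y$ is rescaled, so we take $\sigma=1$.

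### 6.1 Proof of Theorem 1

Let $H(\gamma)=\log\{\pi(\gamma_0)/\pi(\gamma)\}$ and $N=N(w,\theta,K)$. For a model $\gamma\in\mathcal M$, write
$$a=|\gamma\setminus\gamma_0|,\quad b=|\gamma_0\setminus\gamma|,\quad u=a+b,\quad V=\Sigma^\gamma,\quad \hat V=n^{-1}X'(I-P_\gamma)X,$$
$$h=V\beta,\quad \hat h=n^{-1}X'(I-P_\gamma)y,\quad Q_j=n\beta_jh_j,\quad Q=n\beta'V\beta=\sum_{j\in\gamma_0\setminus\gamma}Q_j .$$
Thus $Q$ is the signal left unexplained by $\gamma$. It cannot decrease when a covariate is removed. For $l\notin\gamma$, put $c_{jl}=V_{jl}/V_{ll}$, and recall that
$$\Gamma_l:=S(\gamma)-S(\gamma+l)=n\hat h_l^2/\hat V_{ll}.\tag{3}$$
By (A5), $K\le p/2$ and $\lambda\ge\log p$. Hence an addition lowers the logarithm of the first two factors in (1) by
$$\lambda+\log\frac{p-|\gamma|}{|\gamma|+1}\in[\lambda,2\lambda].\tag{4}$$

Lemmas 2–6 assume (A1)–(A5). The first shows that a tag inherits a share of the signal.

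**Lemma 2.** *Let $j\in\gamma_0\setminus\gamma$ and $l\notin\gamma$.*

*(a) $Q_j\ge n\beta_j^2\omega_j\ge C_0\lambda/\theta$.*

*(b) $n\beta_jc_{jl}h_l\ge\varrho_\gamma(j,l)^2Q_j$.*

*(c) If $J\subseteq\gamma_0\setminus\gamma$, $l_j\notin\gamma$ for $j\in J$, and $v=\sum_{j\in J}\beta_jc_{jl_j}e_{l_j}$, then $nv'Vv\le\sum_{j\in J}Q_j$.*

Let $\mathcal E$ be the event that $0.9n\le\|\varepsilon\|^2\le1.1n$ and, for all index sets $A$ and $U$,
$$\|(P_{A\cup U}-P_A)\varepsilon\|^2\le9(|A\triangle\gamma_0|+|U|)\log p.\tag{5}$$

**Lemma 3.** *We have $P(\mathcal E)\ge1-1/p$. On $\mathcal E$, the following hold for every $\gamma\in\mathcal M$.*

*(a) $0.9V_{ll}\le\hat V_{ll}\le1.1V_{ll}$ for all $l$, and $0.9Q\le n\beta'\hat V\beta\le1.1Q$. If $v$ has at most $b$ non-zero entries, then*
$$n|v'(\hat h-h)|\le\sqrt{nv'Vv}\,\big(\delta\sqrt Q+\sqrt{20u\log p}\big).$$

*(b) $n/2\le S(\gamma)\le5(n+Q)$.*

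*(c) $S(\gamma)-S(\gamma_0)\le\|(P_{\gamma\cup\gamma_0}-P_\gamma)y\|^2\le3Q+18a\log p$.*

*(d) $H(\gamma)\le\min\{3(Q+\lambda a),\,2n\log p\}$.*

**Lemma 4 (Removals).** *On $\mathcal E$, if $a\ge\max\{1,4b/\nu\}$, then at least $a/4$ indices $i\in\gamma\setminus\gamma_0$ satisfy*
$$L_i:=S(\gamma-i)-S(\gamma)\le(60Q/a+540\log p)/\nu.$$

**Lemma 5 (Additions).** *On $\mathcal E$, suppose that $|\gamma|<K$, $b\ge1$ and $1280u\log p\le\theta^2Q$. Then there is a set $\mathcal L$ of indices outside $\gamma$ such that*
$$\min_{l\in\mathcal L}\Gamma_l\ge\max\Big\{\frac{\theta Q}{20s},\frac{C_0\lambda}5\Big\},\qquad\sum_{l\in\mathcal L}w_\gamma(l)\Gamma_l\ge\frac{\theta Q}{10N}.$$

Let $(Z_t)$ be the chain and $\mathsf P$ its transition matrix. Call a move a *descent* if it lowers $H$ by at least $\lambda/2$. Every move has proposal probability between $1/(3p^3)$ and $1/3$, so a proposed descent is always accepted. Define
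$$\Phi(\gamma)=\sum_{\gamma':\ \gamma\to\gamma'\text{ is a descent}}\mathsf P(\gamma,\gamma')\{H(\gamma)-H(\gamma')\}.$$
The chain may often exchange one proxy for a slightly worse one. The next lemma allows us to ignore all such moves.

**Lemma 6.** *For every initial model $\gamma$, $\ \sum_{0\le t<p^8}E_\gamma\Phi(Z_t)\le2\log\{1/\pi(\gamma)\}+2$.*

*Proof of Theorem 1.* We work on $\mathcal E$. We first show that, with $R=C\{N/(\nu\theta)+K\}$,
$$\Phi(\gamma)>0\quad\text{and}\quad\Phi(\gamma)\ge\min\{H(\gamma),n\}/R\qquad\text{for all }\gamma\ne\gamma_0.\tag{6}$$

**Case 1: $Q\le\nu\lambda a/240$.** Lemma 2(a) gives $b\le\nu a/4$. Hence $a\ge1$, because $\gamma\ne\gamma_0$. By Lemma 4 and (A5), at least $a/4$ indices have $L_i\le\lambda/2$. By (4) and Lemma 3(b), removing such an index lowers $H$ by at least
$$\lambda-nL_i/\{2S(\gamma)\}\ge\lambda/2.$$
Each removal is proposed with probability at least $1/(3K)$, so $\Phi(\gamma)\ge\lambda a/(24K)$. Lemma 3(d) gives $H(\gamma)\le4\lambda a$, and (6) follows.

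In the remaining cases $Q>\nu\lambda a/240$. Then $b\ge1$, and Lemma 2(a) gives $\lambda u\le241Q/\nu$. By Lemma 3(d) and (A5),
$$H(\gamma)\le723Q/\nu,\qquad1280u\log p\le\theta^2Q.\tag{7}$$
Put $\psi(x)=nx/\{20(n+Q)\}$. We claim that
$$\psi(x)\ge2\lambda\quad\text{whenever}\quad x\ge\max\{\theta Q/(20s),\,C_0\lambda/5\}.\tag{8}$$
Indeed, if $Q\le n$, then $\psi(x)\ge x/40\ge C_0\lambda/200$. If $Q>n$, then $\psi(x)\ge n\theta/(800s)\ge C_0\lambda/800$ by (A5).

**Case 2: $Q>\nu\lambda a/240$ and $|\gamma|<K$.** By (7), Lemma 5 applies. Adding $l\in\mathcal L$ lowers $H$ by at least
$$\frac{n\Gamma_l}{2S(\gamma)}-2\lambda\ge2\psi(\Gamma_l)-2\lambda\ge\psi(\Gamma_l)\ge2\lambda.$$
These moves are descents, so $\Phi(\gamma)\ge\theta nQ/\{600N(n+Q)\}$.

**Case 3: $Q>\nu\lambda a/240$ and $|\gamma|=K$.** Now $a\ge K/2\ge4b/\nu$, and $a\log p\le Q$ by (7). Lemma 4 and (A5) give at least $K/8$ indices $i\in\gamma\setminus\gamma_0$ with
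$$L_i\le1200Q/(\nu K)\le\theta Q/(40s).$$
Passing to $\gamma-i$ preserves $b$, lowers $u$ and does not lower $Q$. So Lemma 5 applies to $\gamma-i$. Let $\mathcal L$ and $\Gamma_l$ refer to that model, and note that its conclusions remain true with the present $Q$.

For $l\in\mathcal L$,
$$S(\gamma)-S(\gamma-i+l)=\Gamma_l-L_i\ge\Gamma_l/2>0,$$
and in particular $l\ne i$. The swap lowers $H$ by at least $n\Gamma_l/\{4S(\gamma)\}\ge\psi(\Gamma_l)\ge2\lambda$. It is proposed with probability $w_{\gamma-i}(l)/(3K)$. Summing over $i$ and $l$ gives $\Phi(\gamma)\ge\theta nQ/\{4800N(n+Q)\}$.

In Cases 2 and 3, (6) now follows from (7) and the inequality $nQ/(n+Q)\ge\min\{n,Q\}/2$.

**Concentration of the posterior.** By (6), every model other than $\gamma_0$ admits a descent, so successive descents lead to $\gamma_0$. A model has at most $p^2$ neighbours. Thus at most $p^{2k}$ models reach $\gamma_0$ in $k$ descents, and each of them has $H\ge k\lambda/2$. Hence
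$$1/\pi(\gamma_0)\le\sum_{k\ge0}(p^2e^{-\lambda/2})^k\le1+1/p.\tag{9}$$
Also, $\gamma_0$ is the only model with $H\le1$.

**Hitting time of the true model.** Let $z\ge2$, start from a model with $H\le z$, and let $\zeta_z$ be the first time that $H\le z/2$. Before that time, $\Phi(Z_t)\ge\min\{z/2,n\}/R$. Lemma 6 and (9) give
$$E\min\{\zeta_z,p^8\}\le\frac{R(2z+4)}{\min\{z/2,n\}}\le8R+\frac{4Rz}n.$$
Let $I$ be the least integer with $2^I\ge2n\log p$, so that $H\le2^I$ on $\mathcal M$ and $I\le3\log p$. Apply the last bound for $z=2^I,2^{I-1},\dots,2$, using the strong Markov property. The hitting time $\zeta$ of $\gamma_0$ then satisfies $E\min\{\zeta,p^8\}\le56R\log p$ from every start.

Since $N\le p^2$ and $1/(\nu\theta)\le K\le p$, the time $t_0=\lceil450R\log p\rceil$ is at most $p^8$. Markov's inequality gives $P(\zeta\ge t_0)\le1/8$.

By stationarity and (9), $\mathsf P^t(\gamma_0,\mathcal M\setminus\{\gamma_0\})\le\{1-\pi(\gamma_0)\}/\pi(\gamma_0)\le1/p$ for all $t$. The total variation distance at time $t_0$ is therefore at most $1/8+2/p\le1/4$. The standard bound $\tau_\upsilon\le\lceil\log_2(1/\upsilon)\rceil\tau_{1/4}$ (Levin and Peres, 2017, Section 4.5) completes the proof. ∎

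### 6.2 Proof of Theorem 2

Let $\gamma$ and $j$ attain the maximum in $N'=N(w,\theta',s)$. Put $\gamma_0=\gamma+j$ and $Q_0=C_0\lambda/(\nu\theta)$. Choose positive coefficients with
$$n\beta_j^2=Q_0,\qquad n\beta_i^2=10Q_0/\nu\quad(i\in\gamma).$$
By (A5), $sQ_0\le K\lambda\le n$. Hence $\beta'\Sigma\beta\le10s^2Q_0/(\nu n)\le10s/\nu\le K$. Since every $\omega_i\ge\nu$, both (A3) and (A4) hold. We work on $\mathcal E$ and start the chain at $\gamma$, where $a=0$, $b=1$ and $Q\le Q_0\le n$.

(i) *Additions of $l\notin B^{\theta'}_\gamma(j)$.* Here $nh_l^2=\varrho_\gamma(j,l)^2V_{ll}Q\le\theta'V_{ll}Q_0$. Lemma 3(a), with $v=e_l$, and (3) give
$$\Gamma_l\le\big(2\sqrt{\theta'Q_0}+\sqrt{20\log p}\big)^2/0.9\le9\theta'Q_0+45\log p\le\lambda/2.$$
By (4) and Lemma 3(b), the move raises $H$ by at least $\lambda-\Gamma_l\ge\lambda/2$.

(ii) *Removals and swaps.* The new model $\gamma'$ omits some $i\in\gamma$, so its unexplained signal is at least $10Q_0$ by Lemma 2(a). Let $A=\gamma'\cup\gamma_0$. From (5), Lemma 3(a) and the inequality $\|x+x'\|^2\ge\|x\|^2/2-\|x'\|^2$, we get
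$$S(\gamma')-S(A)\ge4.5Q_0-45\log p,\qquad S(\gamma_0)-S(A)\le9\log p.$$
Lemma 3(c) gives $S(\gamma)-S(\gamma_0)\le3Q_0$. Together these show that $S(\gamma')-S(\gamma)\ge Q_0$. Since $S(\gamma)\le10n$, the move raises $H$ by at least
$$\frac n2\log\Big(1+\frac{Q_0}{10n}\Big)-2\lambda\ge\frac{Q_0}{40}-2\lambda\ge\frac\lambda2.$$

Each move in (i) and (ii) has transition probability at most $e^{-\lambda/2}$. The chain therefore leaves $\gamma$ with probability at most $1/(3N')+p^2e^{-\lambda/2}\le1/(2N')$ per step. After $\lfloor N'\rfloor$ steps it is still at $\gamma$ with probability at least $1/2$, whereas $\pi(\gamma)\le1/p$ by (9). ∎

### 6.3 Proof of Theorem 3

We use the following fact (Berman and Plemmons, 1994, Chapter 6): a positive definite matrix with no positive off-diagonal entry has an entrywise non-negative inverse. It has two consequences for an attractive matrix $\Sigma$ with inverse $\Theta$.

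**(M1)** Every $\Sigma^\gamma$ is entrywise non-negative, since its non-zero part is $(\Theta_{\gamma^c\gamma^c})^{-1}$.

**(M2)** Every principal submatrix $\Sigma_{AA}$ is attractive, since its inverse is $\Theta_{AA}-\Theta_{AA^c}(\Theta_{A^cA^c})^{-1}\Theta_{A^cA}$.

By Theorem 1, it suffices to check attractiveness and to bound the tagging numbers.

*Proof of part (a).* Attach a Gaussian variable $z_F$ to each cell, with $z_F=0$ at level $0$ and independent increments $z_F-z_{F^+}\sim N(0,\rho_F-\rho_{F^+})$. The variables $x_1,\dots,x_p$ at level $d$ have covariance $\Sigma$. The joint log-density is a negative combination of the terms $(z_F-z_{F^+})^2$, up to a constant. So the joint covariance matrix is attractive, and $\Sigma$ is attractive by (M2).

Each $j\notin\gamma$ lies in exactly one frontier cell $F$. The increments at $F$ and its descendants are independent of $(x_\gamma,z_{F^+})$. Let $\alpha=\mathrm{var}(z_{F^+}\mid x_\gamma)$. For $l\in F$, (2) gives
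$$\varrho_\gamma(j,l)\ge\frac{\alpha+\rho_F-\rho_{F^+}}{\alpha+1-\rho_{F^+}}\ge\eta.$$
Thus every member of $F$ tags $j$ at level $\eta^2$. At most $|\gamma|$ cells of each level meet $\gamma$, so there are at most $\kappa+K\sum_{\ell\ge2}m_\ell$ frontier cells. This number bounds $N(w,\eta^2,K)$. ∎

*Proof of part (b).* The inverse of each block is tridiagonal with non-positive off-diagonal entries, so the block is attractive. Let $j_1\le j_2$ lie strictly between consecutive members $i_1<i_2$ of $\gamma$ in one group. The Markov property and the covariance of the Ornstein–Uhlenbeck bridge give
$$\varrho_\gamma(j_1,j_2)^2=\frac{\sinh\{(j_1-i_1)/\xi\}}{\sinh\{(j_2-i_1)/\xi\}}\cdot\frac{\sinh\{(i_2-j_2)/\xi\}}{\sinh\{(i_2-j_1)/\xi\}}.$$
If $i_1$ or $i_2$ is absent, the corresponding ratio is replaced by its limit $e^{-(j_2-j_1)/\xi}$.

Fix $j\notin\gamma$ and put $r=r_\gamma(j)$. Take $l$ in the same group with $|l-j|\le r/2$. All arguments above are then at least $r/(2\xi)$. Since $(\log\sinh)'(x)\le1+1/x$, each ratio is at least $e^{-3/2}$. So $l$ tags $j$ at level $e^{-3}$.

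There are at least $r/2$ such $l$, and each has $r_\gamma(l)\le3r/2$. Their weights $1/r_\gamma(l)$ therefore sum to at least $1/3$. The sum of all the weights is at most $p/\xi+2K(1+\log\xi)$. Hence $N(w,e^{-3},K)\le3p/\xi+6K(1+\log\xi)$. ∎

### 6.4 Proof of Theorem 4

In each part, the variance of the response is the same for all candidate vectors $\beta$. The joint law of $y$ and columns $l_1,\dots,l_r$ is Gaussian, and depends on $\beta$ only through $(\Sigma\beta)_{l_1},\dots,(\Sigma\beta)_{l_r}$. Given an oracle for $l\mapsto(\Sigma\beta)_l$, we can therefore generate $y$, and then generate each requested column from its conditional law, using one query per column.

It thus suffices to consider algorithms that make $t$ oracle queries. We shall draw $\beta$ at random. By averaging, we may then take the algorithm to be deterministic.

*Proof of part (a).* Identify each covariate with its address of $d$ digits, where digit $\ell$ names its cell among the children of the preceding cell. Let territory $k$ be $G_k$ for $k<s$, and $G_s\cup\dots\cup G_\kappa$ for $k=s$. Draw the active covariates $J_k$ independently and uniformly from their territories. The random digits are independent and uniform. They are $(k,\ell)$ for $\ell\ge2$, with $m_\ell$ values each, and $(s,1)$, with $\kappa-s+1$ values.

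Extend the algorithm so that, after stopping, it queries its output and then all remaining indices. Call a query a *miss at* $(k,\ell)$ if it lies in territory $k$ and first differs from $J_k$ at digit $\ell$. Let $Y_{k\ell}$ count the distinct values of digit $\ell$ among such misses, before the first query that agrees with $J_k$ in the first $\ell$ digits.

Condition on all digits except $(k,\ell)$. Until that first agreeing query, the answers do not depend on this digit. Its possible values are therefore tried in a fixed order, and the position of the true value is uniform. If the digit has $m$ values, $Y_{k\ell}$ is uniform on $\{0,\dots,m-1\}$. Hence $Y=\sum Y_{k\ell}$ satisfies
$$Y\le M:=\kappa-s+s\sum_{\ell\ge2}(m_\ell-1),\qquad EY=M/2.$$

When the output is correct, all the counted misses occur among the original queries. Each query is a miss at no more than one pair $(k,\ell)$, so $Y\le t$. If $t<M$, Markov's inequality gives
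$$2/3\le P(M-Y\ge M-t)\le M/\{2(M-t)\}.$$
Thus $t\ge M/4$ in every case. Finally, $M\ge\kappa$ and $2M\ge s\sum_{\ell\ge2}m_\ell$. ∎

*Proof of part (b).* The cells of level $d-1$ contain at least $p/3$ disjoint pairs $(j,l)$. Choose one of these pairs uniformly. The oracle returns $0$ at every index outside it. While all answers are $0$, the algorithm touches at most $t$ pairs and then names at most one more. Its success probability is at most $3(t+1)/p$, which gives the claim. ∎

## 7 Supplement

### 7.1 Proof of Lemma 1

For $|A|=2K$, the matrix $X_A\Sigma_{AA}^{-1/2}$ has independent standard normal entries. Its singular values lie within $\sqrt{2K}+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ (Vershynin, 2012, Corollary 5.35). Take $x^2=8K\log p$, so that $\sqrt{2K}+x\le4\sqrt{K\log p}$. A union bound over the at most $p^{2K}$ sets gives the inequality in (A2) with the stated $\delta$. By (A5), $\delta\le\theta/10$. ∎

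### 7.2 Proof of Lemma 2

The matrix $V$ is block diagonal. If $j$ and $l$ lie in different groups, then $c_{jl}=\varrho_\gamma(j,l)=0$. So we may treat each group separately. Note also that $V_{jj}\ge\omega_j$.

Suppose first that $j$ is the only active covariate in its group. Then $h_l=\beta_jV_{jl}$ within the group, and $Q_j=n\beta_j^2V_{jj}$. This gives (a), and (b) with equality. The contribution of the group to $nv'Vv$ is $\varrho_\gamma(j,l_j)^2Q_j\le Q_j$ if $j\in J$, and zero otherwise. This gives (c).

Otherwise the block is attractive by (A3). The statements are unchanged when its coefficients all change sign, so we take them to be non-negative. By (M1), $V$ is non-negative on the block, and (a) follows. Applying (M1) to $\gamma+i$ gives, for $i,k,l\notin\gamma$ in the block,
$$V_{kl}\ge V_{ki}V_{il}/V_{ii}.\tag{10}$$
Take $i=j$, multiply by $\beta_k$ and sum over $k$. This yields $h_l\ge h_jV_{jl}/V_{jj}$, and multiplying by $n\beta_jc_{jl}$ proves (b).

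Two applications of (10) give $c_{jl_j}c_{kl_k}V_{l_jl_k}\le c_{kl_k}V_{jl_k}\le V_{jk}$. Therefore
$$nv'Vv\le n\sum_{j,k\in J}\beta_j\beta_kV_{jk}\le\sum_{j\in J}Q_j.\qquad∎$$

### 7.3 Proof of Lemma 3

By Laurent and Massart (2000, Lemma 1), each of the events $\{\chi^2_r\ge r+2\sqrt{rx}+2x\}$ and $\{\chi_r^2\le r-2\sqrt{rx}\}$ has probability at most $e^{-x}$. There are at most $(2p)^r$ pairs $(A,U)$ with $|A\triangle\gamma_0|+|U|=r$. For each pair, the left side of (5) is chi-squared with at most $r$ degrees of freedom. Take $x=3r\log p$ for these pairs, and $x=n/500$ for $\|\varepsilon\|^2$. Then
$$P(\mathcal E^c)\le\sum_{r\ge1}(2/p^2)^r+2e^{-n/500}\le1/p.$$

(a) The quantities $z'Vz$ and $z'\hat Vz$ are the minima of $(z+f)'\Sigma(z+f)$ and $n^{-1}\|X(z+f)\|^2$ over vectors $f$ supported in $\gamma$. Since $K+2s\le2K$, (A2) gives
$$|z'(\hat V-V)z|\le\delta z'Vz$$
whenever $z$ has at most $2s$ non-zero entries. This proves the first two claims. By polarization, it also gives $n|v'(\hat V-V)\beta|\le\delta\sqrt{nv'Vv}\sqrt Q$.

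The remaining part of $nv'(\hat h-h)$ is $\varepsilon'(I-P_\gamma)Xv$. Let $U$ be the support of $v$. The vector $(I-P_\gamma)Xv$ lies in the range of $P_{\gamma\cup U}-P_\gamma$, and its squared norm is at most $1.1nv'Vv$. By (5), the projection of $\varepsilon$ on that range has squared norm at most $18u\log p$. The Cauchy–Schwarz inequality completes (a).

(b) By (5) with $A=\emptyset$, and by (A5),
$$S(\gamma)\ge\|(I-P_{\gamma\cup\gamma_0})\varepsilon\|^2\ge0.9n-18K\log p\ge n/2.$$
For the upper bound, $\|y\|^2\le2.2n(1+\beta'\Sigma\beta)\le2.2ng_n$ and $\|(I-P_\gamma)y\|^2\le2.2(Q+n)$.

(c) The first inequality holds because $S(\gamma_0)\ge S(\gamma\cup\gamma_0)$. By (a) and (5), the middle term is at most $2.2Q+18(a+2b)\log p$. Lemma 2(a) gives $36b\log p\le0.8Q$.

(d) By (4), $H(\gamma)\le2\lambda a+(n/2)\log\{S(\gamma)/S(\gamma_0)\}$. By (b) and (c), the last term is at most $3Q+18a\log p$, which gives the first bound. By (b) and (A4), it is also at most $(n/2)\log(10p)$. Since $\lambda a\le\lambda K\le n$, the second bound follows. ∎

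### 7.4 Proof of Lemma 4

Let $A=\gamma\cup\gamma_0$ and $\Omega=(\Sigma_{AA})^{-1}$, and let $D$ be the diagonal part of $\Omega$. We first show that
$$\Omega\preceq D/\nu,\quad\text{or equivalently}\quad\Sigma_{AA}\succeq\nu D^{-1}.\tag{11}$$
On an attractive block, (M2) gives $z'\Omega z+|z|'\Omega|z|\le2z'Dz$, where $|z|$ is taken entrywise. So $\Omega\preceq2D$ there. On any other block, $\Omega\preceq I/\nu$ and $D\succeq I$. This proves (11).

Let $\Omega^\circ=(\Sigma_{\gamma\gamma})^{-1}$. By the Schur complement formula, $\Omega_{\gamma\gamma}-\Omega^\circ$ is positive semi-definite with rank at most $b$. By (11), it is dominated by $D_{\gamma\gamma}/\nu$. Conjugating by $D_{\gamma\gamma}^{-1/2}$ and taking the trace gives
$$\sum_{i\in\gamma}(1-\Omega^\circ_{ii}/\Omega_{ii})\le b/\nu,$$
with non-negative summands. Hence the set $A'$ of those $i\in\gamma\setminus\gamma_0$ with $\Omega^\circ_{ii}\ge\Omega_{ii}/2$ has at least $a-2b/\nu\ge a/2$ members.

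Write $(P_\gamma-P_{\gamma_0})y=Xv$, with $v$ supported in $A$. For $i\in\gamma\setminus\gamma_0$, $v_i$ is the least squares coefficient of covariate $i$ in the model $\gamma$. So Lemma 3(a) gives
$$L_i=v_i^2\|(I-P_{\gamma-i})Xe_i\|^2\le1.1nv_i^2/\Omega^\circ_{ii}.$$
By (11) and (A2),
$$\sum_{i\in A'}L_i\le2.2n\sum_{i\in A}\frac{v_i^2}{\Omega_{ii}}\le\frac{2.2n}\nu v'\Sigma v\le\frac{2.5}\nu\|Xv\|^2.$$

Now $Xv=(P_A-P_{\gamma_0})\varepsilon-(P_A-P_\gamma)y$. Thus (5) and Lemma 3(c) give $\|Xv\|^2\le6Q+54a\log p$, and the sum above is at most $(15Q+135a\log p)/\nu$. At most $a/4$ of its terms can exceed $4/a$ times this bound. At least $a/4$ members of $A'$ remain. ∎

### 7.5 Proof of Lemma 5

Write $B(j)=B^\theta_\gamma(j)$. If $l$ tags some $j\in\gamma_0\setminus\gamma$, then $h_l\ne0$ by Lemma 2(b). Call such an $l$ *spoiled* if $\hat h_l/h_l<1/2$.

Let $J_0$ consist of those $j\in\gamma_0\setminus\gamma$ that have a spoiled tag, and choose one such tag $l_j$ for each. Put $W=\sum_{j\in J_0}Q_j$ and $v=\sum_{j\in J_0}\beta_jc_{jl_j}e_{l_j}$. By Lemma 2(b),
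$$nv'(h-\hat h)=\sum_{j\in J_0}n\beta_jc_{jl_j}h_{l_j}\big(1-\hat h_{l_j}/h_{l_j}\big)\ge\theta W/2.$$
On the other hand, Lemmas 2(c) and 3(a) give
$$nv'(h-\hat h)\le\sqrt W\,(\theta/10+\theta/8)\sqrt Q\le\theta\sqrt{WQ}/4.$$
Hence $W\le Q/4$.

Let $J$ consist of those $j\in\gamma_0\setminus(\gamma\cup J_0)$ with $Q_j\ge Q/(4s)$. Then $\sum_{j\in J}Q_j\ge Q/2$. Take $\mathcal L=\bigcup_{j\in J}B(j)$, which contains no spoiled index. For $l\in\mathcal L$, (3) and Lemmas 3(a) and 2(b) give
$$\Gamma_l\ge\frac{nh_l^2}{5V_{ll}}=\frac15\sum_{j\in\gamma_0\setminus\gamma}n\beta_jc_{jl}h_l\ge\frac\theta5\sum_{j\in J:\ l\in B(j)}Q_j.$$
The first claim follows from the definition of $J$ and Lemma 2(a). For the second, multiply by $w_\gamma(l)$, sum over $\mathcal L$, and use $w_\gamma\{B(j)\}\ge1/N$. ∎

### 7.6 Proof of Lemma 6

We use the classical entropy production identity for reversible chains (see Schnakenberg, 1976, for the continuous-time form). Let $\mu_t$ be the law of $Z_t$, and let $D_t=\mathrm{KL}(\mu_t\|\pi)$. Define distributions on pairs of models by
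$$\mathbb F(x,x')=\mu_t(x)\mathsf P(x,x'),\qquad\mathbb B(x,x')=\mu_{t+1}(x')\mathsf P(x',x).$$
By detailed balance, $\mathbb F/\mathbb B=\{\mu_t(x)/\pi(x)\}\big/\{\mu_{t+1}(x')/\pi(x')\}$ on the support of $\mathbb F$. Hence $D_t-D_{t+1}=\mathrm{KL}(\mathbb F\|\mathbb B)$.

Let $\phi(x,x')=\{H(x)-H(x')\}/2$ if $x\to x'$ is a descent, and $\phi=0$ otherwise. For a descent, $\mathsf P(x',x)\le\pi(x)/\pi(x')=e^{-2\phi}$, so $\mathsf P(x',x)e^\phi\le e^{-\lambda/4}$. Each $x'$ has at most $p^2$ neighbours, and therefore
$$E_{\mathbb B}e^\phi\le1+p^2e^{-\lambda/4}\le1+p^{-8}.$$
Jensen's inequality gives $E_{\mathbb F}\phi\le\mathrm{KL}(\mathbb F\|\mathbb B)+\log E_{\mathbb B}e^\phi$. It follows that
$$\tfrac12E_\gamma\Phi(Z_t)\le D_t-D_{t+1}+p^{-8}.$$
Sum over $0\le t<p^8$, and use $D_0=\log\{1/\pi(\gamma)\}$ and $D_t\ge0$. ∎
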